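# Identifying phase-resetting curves from spike-train correlations in the linear response regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the correlations that common input induces between two uncoupled neural oscillators determine their phase-resetting curves (PRCs) when only spike times are observed. We treat phase oscillators driven by white noise, with smooth PRCs that vanish at the spike and have only zeros of finite order. At any fixed noise amplitude, a family of weighted cross-correlograms, taken to first order in the input correlation, determines both natural frequencies and both noise-scaled PRCs, up to a common sign. One spike train never suffices: every such oscillator shares its spike-train law with a continuum of others. For identical cells with a real-analytic PRC, the firing rate and the correlation gain over short windows, at two known noise amplitudes, determine the frequency and the PRC up to sign. These are uniqueness theorems for exact statistics, without stability estimates.

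## 1 Introduction

Neurons that share inputs fire in a correlated way, and the pattern of correlation depends on the dynamics of each cell. For an oscillator these dynamics are summarized by its PRC. Barreiro, Shea-Brown and Thilo [1] used linear response theory and simulations to show that Type I and Type II PRCs leave very different marks on spike count correlations, and that their ranking reverses with the counting window.

How much of the PRC is recorded in these correlations? An extracellular electrode sees spikes but not the currents that cause them, so it is natural to ask whether a second cell can stand in for the missing input.

The weak-noise theory suggests that much is lost. Its formulas for synchrony and count correlation involve the PRC only through its autocorrelation [2, 3], which discards the Fourier phases. The reconstruction methods of [4, 5, 6] use the recorded stimulus, and the spike-triggered formulas of [4, 5] are weak-noise approximations. Spike times alone have been used to find a few parameters of a prescribed model [7, 8]. For linear-nonlinear-Poisson neurons, blind identification from correlations yields the minimum-phase form of the filter [9]. For diffusions, one exit time distribution generally leaves the coefficients undetermined [10]. We know of no earlier theorem that recovers an arbitrary PRC from the spikes of uncoupled cells with unobserved input.

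In this study we show that, at positive noise, only an overall sign is lost. We keep the setting of [1]: the noise amplitude is arbitrary, the PRC vanishes at the spike, and correlations are taken to first order in the shared fraction $c$ of the input. The PRCs may be any smooth functions with zeros of finite order, and the two cells may differ.

We first weight each spike by a function of the interval that follows it, and show that the resulting cross-correlograms determine both cells (Theorem 1). The mechanism is that, during a very short interval, the mean input traces out the reciprocal of the PRC. Next we show that the second cell is needed (Theorem 2). Finally we return to the correlation gain of [1], and show that for identical cells with an analytic PRC, its values at two noise amplitudes, with the firing rates, are enough (Theorem 3).

Several ideas are borrowed. Most likely and least-energy inputs for a prescribed interval appear in [11, 12]. Eliminating an unknown source by a cross-relation comes from blind channel identification [13]. Theorem 2 adapts the double commutation method [14, 15].

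## 2 Phase models and measures of correlation

### 2.1 Phase oscillators and their lobes

Consider the Stratonovich equations

$$d\theta_i=\omega_i\,dt+\sigma_iZ_i(\theta_i)\circ dW_i,\qquad W_i=\sqrt{1-c}\,W^i+\sqrt c\,W^c,\qquad i=1,2,$$

where $\omega_i,\sigma_i>0$, $0\le c<1$, and $W^1,W^2,W^c$ are independent Brownian motions. A cell spikes when its phase reaches a multiple of $2\pi$.

Dropping the index, put $x=\theta/\omega$, $\ell=2\pi/\omega$ and $g(x)=\sigma Z(\omega x)/\omega$. The equation and its generator become

$$dx=dt+g(x)\circ dW,\qquad L=\partial_x+\tfrac12(g\partial_x)^2 .$$

Knowing $(\ell,g)$ is the same as knowing $(\omega,\sigma Z)$. Throughout, a **cell** is a pair $(\ell,g)$ in which $g$ is smooth and $\ell$-periodic, $g(0)=0$, and every zero of $g$ has finite order. All PRCs in [1] qualify.

The zeros of $g$ cut $(0,\ell)$ into $d$ intervals, which we call *lobes*. Let $\epsilon_j$ be the sign of $g$ on lobe $j$. The coordinate $s=\int dx/|g|$ maps this lobe onto $\mathbb R$, and there

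$$L=\tfrac12\partial_s^2+b_j(s)\,\partial_s,\qquad b_j=1/|g|. \tag{1}$$

We have $b_j\to\infty$ as $s\to\pm\infty$, and $|\partial_sb_j|\le \|g'\|_\infty b_j$. Since $dx=ds/b_j$ and $g=\epsilon_j/b_j$, the ordered list of the $(\epsilon_j,b_j)$ determines the cell, even if each $b_j$ is known only up to translation.

We use three standard facts.

* By the comparison theorem, a path never returns across a zero of $g$. Interspike intervals are therefore independent copies of the time $\tau$ needed to go from $0$ to $\ell$, and $\tau$ is the sum of the independent crossing times of the lobes.
* The iterated brackets of $\partial_x$ with $g\partial_x$ are the fields $g^{(k)}\partial_x$, which have no common zero. By Hörmander's theorem [16], a cell and a pair have smooth transition densities, and a distribution $u$ is smooth whenever $(L-z)u$ is.
* Each cell can be steered by its private input to any interior point of any lobe in any given time. The support theorem [17] then gives Doeblin's condition. A cell and a pair thus have unique stationary laws, approached exponentially in total variation.

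Spike trains are taken to be stationary, with rates $\nu_i$. Replacing $(g_1,g_2)$ by $(-g_1,-g_2)$ does not change their joint law. Two pairs are *equivalent* if they agree up to this common sign.

### 2.2 Measuring correlation with weighted spikes

Let $t_i^k$ be the spike times of cell $i$. For $z>0$ and a smooth, compactly supported $\psi$, set

$$Y_i(z,\psi)=\sum_k\psi(t_i^k)\,w_{i,z}(t_i^{k+1}-t_i^k),\qquad w_{i,z}(u)=\frac{e^{-zu}}{E e^{-z\tau_i}}-1 .$$

The weights have mean zero and can be computed from the spike train. We show in Lemma 1 that

$$E\,Y_1(z,\psi_1)Y_2(z',\psi_2)=c\iint\psi_1(t_1)\psi_2(t_2)\,\Gamma_{z,z'}(t_2-t_1)\,dt_1dt_2+O(c^2). \tag{2}$$

Thus $c\,\Gamma_{z,z'}$ is the cross-correlogram of the weighted trains in linear response.

## 3 Identification at a single noise amplitude

**Theorem 1.** *Consider two pairs of cells, the second marked by tildes.*

*(a) If $\tilde\Gamma_{z,z'}=\gamma\,\Gamma_{z,z'}$ for all $z,z'>0$ and some constant $\gamma>0$, then the pairs are equivalent and $\gamma=1$.*

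*(b) If the pairs are not equivalent, there is $c_0>0$, depending on the pairs, such that their joint spike-train laws differ whenever $0<c,\tilde c<c_0$. If $c=\tilde c$, the laws differ for all $c\in(0,1)$ outside a set with no accumulation point in $[0,1)$.*

The constant in (a) means that $c$ need not be known: the product $c\,\Gamma$ determines $c$ as well as the cells.

The proof has three steps. We factor $\Gamma$ into two single-cell kernels, show that a kernel determines its cell, and show that the factorization is unique.

### 3.1 Linear response theory for weighted trains

Let $\tau_x$ be the time to reach $x$ from $0$, and put $\phi_z(x)=1/Ee^{-z\tau_x}$ on $[0,\ell]$. This function is nondecreasing. Both $\phi_z$ and $\partial_z\phi_z$ are smooth in $x$, and

$$L\phi_z=z\phi_z,\qquad \phi_z(0)=1 .$$

To see this, lift the phase to $\mathbb R$, take a smooth bump $F\ge0$ supported beyond $2\ell$, and let $u_z(x)=\int_0^\infty e^{-zt}E_xF(x_t)\,dt$. The strong Markov property gives $\phi_z=u_z/u_z(0)$. In distributions, $(z-L)u_z=F$ and $(z-L)\partial_zu_z=-u_z$, so both functions are smooth.

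For a cell started at $0$, Itô's formula gives

$$w_z(\tau)=\int_0^\tau e^{-zt}(g\phi_z')(x_t)\,dW_t. \tag{3}$$

Define the *kernel* of the cell by

$$R_z(t)=E\big[e^{-zt}(g\phi_z')(x_t);\,t<\tau\big]\quad(t\ge0),\qquad R_z(t)=0\quad(t<0).$$

It is the mean input at time $t$ after a spike, when the following interval is weighted by $e^{-z\tau}$. It is continuous and $O(e^{-zt})$, so its Fourier transform $\hat R_z$ is analytic near the real axis.

**Lemma 1.** *The left side of (2) extends analytically to $|c|<1$, and (2) holds with*

$$\hat\Gamma_{z,z'}=\nu_1\nu_2\,\hat R_{1,z}\,\overline{\hat R_{2,z'}}. \tag{4}$$

*Proof.* Start the cells at an early time $-t_0$ from independent stationary phases, and let $F_i=E[Y_i\mid W_i]$. If $\Pi_k$ projects onto the $k$th Wiener chaos, Mehler's formula [18] states that

$$\operatorname{Cov}\big(F_1(W_1),F_2(W_2)\big)=\sum_{k\ge1}c^k\langle \Pi_kF_1,\Pi_kF_2\rangle .$$

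The left side equals $EY_1Y_2$. The absolute values of the coefficients sum to at most $\|Y_1\|_2\|Y_2\|_2$, which does not depend on $t_0$. Spike counts in bounded windows have all moments, so the left side tends to its stationary value as $t_0\to\infty$, for each $c\in[0,1)$. By Vitali's theorem the series converge on the unit disc, and so do their coefficients.

By (3), $Y_i$ is a stochastic integral against $W_i$. Its first chaos kernel is the mean of the integrand, which by the renewal property is $\nu_i\,\psi_i*R_{i,z}$. The inner product of the two kernels gives (4). ∎

### 3.2 The exit time problem for short intervals

We now let $z\to\infty$ and write $v=\sqrt{2z}$. Constants $C,\delta>0$ depend only on the cell and may change from line to line.

Let $P^z$ be the law of one interval weighted by $\phi_z(\ell)e^{-z\tau}$, and set

$$r_z=g\phi_z'/\phi_z,\qquad \chi_z=\partial_z\log\phi_z,\qquad D=\chi_z(\ell).$$

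By Girsanov's theorem the generator under $P^z$ is $L^z=L+r_zg\,\partial_x$. Moreover,

$$R_z(t)=E^z[r_z(x_t);\,t<\tau],\qquad L^z\chi_z=1 .$$

The second identity is the $z$-derivative of $L\phi_z=z\phi_z$. Thus $\chi_z(x)$ is the mean time to reach $x$ under $P^z$.

On a lobe, write $b=b_j$ and

$$\eta=|r_z|=\partial_s\log\phi_z,\qquad q=\partial_s\chi_z,\qquad \beta=\sqrt{b^2+v^2},\qquad \mu=\beta-b .$$

**Lemma 2.** *For large $v$, uniformly in $s\in\mathbb R$,*

$$\eta=\mu\,\big(1+O(b/\beta^2)\big),\qquad q=\beta^{-1}\big(1+O(1/\beta)\big).$$

*Proof.* Suppose a bounded function $u$ satisfies $u_s=-\kappa u+O(\beta\alpha)$, where $\kappa\ge\beta/2$, $\alpha>0$ and $|\alpha_s|\le C\alpha$. Variation of constants gives

$$|u(s)|\le C\int_{-\infty}^s\beta(s')\alpha(s')\,e^{-\frac12\int_{s'}^s\beta}\,ds' .$$

Since $\beta\ge v$ is large, $\alpha(s')\le\alpha(s)e^{\frac14\int_{s'}^s\beta}$. Hence $u=O(\alpha)$.

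By (1),

$$\eta_s=(\mu-\eta)(\eta+\mu+2b),\qquad \tfrac12q_s+(b+\eta)q=1. \tag{5}$$

For fixed $z$, the functions $u_1=\eta/\mu-1$ and $u_2=q\beta-1$ are bounded, because $\phi_z$ and $\chi_z$ are smooth in $x$. Using $\mu_s=-\mu b_s/\beta$, we find

$$\partial_su_1=-(\eta+\mu+2b-b_s/\beta)\,u_1+b_s/\beta,$$

$$\partial_su_2=-(2b+2\eta-\beta_s/\beta)\,u_2+2(\mu-\eta)+\beta_s/\beta .$$

Apply the first paragraph to $u_1$ with $\alpha=b/\beta^2$. In particular $\eta-\mu=O(1)$, so it applies to $u_2$ with $\alpha=1/\beta$. ∎

The second estimate says that

$$\chi_z'(x)=\frac{1+O(1/v)}{\sqrt{1+v^2g(x)^2}}. \tag{6}$$

Since the zeros of $g$ have finite order, it follows that $\delta/v\le D\le Cv^{-\delta}$.

Let $\bar r_z=r_z\circ\chi_z^{-1}$ on $[0,D]$, extended by zero. By Lemma 2 and (5), $|\bar r_z|\le v+C$, and $\bar r_z$ is Lipschitz with slope $|\eta_s|/q\le C\mu b\le Cv^2$.

Under $P^z$, the process $M_t=\chi_z(x_{t\wedge\tau})-t\wedge\tau$ is a martingale whose integrand has modulus $q\le2/v$. Therefore, for $t>0$,

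$$R_z(t)=E^z\,\bar r_z(t+M_t),\qquad P^z(|M_t|\ge y)\le2e^{-y^2v^2/(8t)}. \tag{7}$$

If $\tau>t\ge2D$, then $|M_t|\ge t/2$. Hence

$$|R_z(t)|\le4v\,e^{-v^2t/32}\qquad(t\ge2D). \tag{8}$$

Because $v^2D\ge\delta v$, this tail and each of its moments are smaller than any power of $1/v$.

### 3.3 Reading the lobes from the kernel

For large $z$ the kernel has one peak per lobe. Let $t_j$ be the value of $\chi_z$ at the point $s=0$ of lobe $j$.

**Proposition 1.** *As $z\to\infty$:*

*(i) $v-\epsilon_jR_z(t_j+s/v)\to b_j(s)$, locally uniformly in $s$;*

*(ii) $v(t_{j+1}-t_j)\to\infty$;*

*(iii) $v-|R_z(t)|\to\infty$ whenever $t=t(z)$ satisfies $v\min_j|t-t_j|\to\infty$.*

*Consequently, two cells with the same kernels for all large $z$ are equal.*

*Proof.* By Lemma 2, $vq\to1$ and $v-\eta\to b$ on compact sets of $s$. This gives (ii), and also (i) with $\bar r_z$ in place of $R_z$. Everywhere on a lobe,

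$$v-\eta\ge v-\mu-C\ge\tfrac12\min(v,b)-C .$$

Since $b\to\infty$ at both ends, (iii) also holds for $\bar r_z$.

For $t\le2D$ and fixed $y>0$, (7) gives

$$P^z(|M_t|\ge y/v)\le2e^{-y^2/(16D)}=o(1/v).$$

As $|\bar r_z|\le2v$, this event contributes $o(1)$ to $R_z(t)$. Letting $y\to0$ gives (i). Taking $y=1$, and using (8) when $t>2D$, gives (iii).

Now suppose two cells have the same kernels. Pass to a sequence along which every $v(t_j-\tilde t_k)$ converges in $[-\infty,\infty]$. By (i) for one cell and (iii) for the other, each $j$ has a $k$ for which the limit is finite, and conversely. By (ii), this matching is an increasing bijection. Then (i) shows that matched lobes have the same sign and the same $b$ up to translation. ∎

For example, the Type I curve $Z=1-\cos\theta$ produces one positive parabolic peak, with $b=\frac{\omega}{2\sigma}(1+\sigma^2s^2)$. The Type II curve $Z=-\sin\theta$ produces a negative peak followed by a positive one, each with $b=\frac\omega\sigma\cosh\sigma s$.

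### 3.4 Removing the unknown partner

Equation (4) gives each kernel only up to an unknown filter. We show that two kernels can differ only by a rational filter, and then that this filter is $\pm1$.

**Lemma 3.** *There are numbers $N_z>0$ such that every sequence $z\to\infty$ has a subsequence along which $\hat R_z/N_z$ converges pointwise on $\mathbb R$ to a nonzero polynomial.*

*Proof.* Where $v|g|\ge1$, Lemma 2 gives $|r_z|\ge v/3$. Since the zeros have finite order, the set $\{v|g|<1\}$ has at most $C$ times the length of $\{1\le v|g|\le2\}$. By (6), $|\bar r_z|\ge v/3$ on a subset of $[0,D]$ of length at least $\delta D$.

Let $p(t)=\pm\prod_i\big((t-u_i)/D\big)$, where the $u_i$ are the at most $d-1$ sign changes of $\bar r_z$, and choose the sign so that $p\,\bar r_z\ge0$. On at least half of the subset just found, every factor has modulus at least $\delta/(4d)$. Thus $\int p\,\bar r_z\ge\delta vD$, with a smaller $\delta$.

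By (7) and the Lipschitz bound, $|R_z-\bar r_z|\le Cv\sqrt D=o(v)$ on $[0,2D]$. Together with (8), this gives $\int pR_z\ge\delta vD/2$. The coefficient of $t^k$ in $p$ is $O(D^{-k})$, so

$$N_z:=\max_{0\le k<d}\Big|\int t^kR_z\,dt\Big|\ge\delta vD^{d}.$$

On the other hand, $\int t^d|R_z|\,dt=O(vD^{d+1})=o(N_z)$. Expand the exponential in $\hat R_z$ to degree $d-1$, and choose a subsequence along which the $d$ normalized moments converge. At least one limit has modulus one. ∎

We next expand $R_z$ at $t=0$, with $z$ fixed. Write $g\sim\sum_{j\ge m}g_jx^j$, where $m\ge1$ and $g_m\ne0$. Since $P^z(\tau<t)$ vanishes faster than any power of $t$, Dynkin's formula gives

$$R_z(t)\sim\sum_k\frac{t^k}{k!}\,\big((L^z)^kr_z\big)(0).$$

Here $r_z=gh$, where $h=\phi_z'/\phi_z$ solves

$$h+\tfrac12g(gh)'+\tfrac12g^2h^2=z. \tag{9}$$

Because $g(0)=0$, equation (9) determines the Taylor coefficients of $h$ recursively. Each coefficient of $R_z$ is therefore a polynomial in $z$ and the $g_j$. By Brownian scaling, a monomial $z^p g_{j_1}\cdots g_{j_l}t^k$ can occur only if

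$$k=p-\tfrac12+\sum_{i=1}^l\big(j_i-\tfrac12\big). \tag{10}$$

In particular $l$ is odd. Up to terms of degree four in $g$,

$$h=z-\tfrac z2gg'-\tfrac{z^2}2g^2,\qquad L^z=\partial_x+\tfrac12g^2\partial_x^2+\big(\tfrac12gg'+zg^2\big)\partial_x .$$

Duhamel's formula about the translation semigroup then gives

$$R_z\sim zg+\Big(z^2+\frac z2\,\partial_t\Big)\mathcal Ng+(\text{degree}\ge5),\qquad \mathcal Ng=g'\int_0^tg^2-\tfrac12g^3. \tag{11}$$

Let $R^{[p]}$ be the formal series in $t$ that multiplies $z^p$. Let $\mathcal L$ be the formal Laplace transform $t^j\mapsto j!\,\zeta^{-j-1}$, and put $Q_g=\mathcal L\mathcal Ng/\mathcal Lg$. The following lemma is proved in the Appendix.

**Lemma 4.** *The leading term of $Q_g$ is $-\frac{(3m)!}{2(2m+1)\,m!}\,g_m^2\,\zeta^{-2m}$. If the Taylor series of $\tilde g$ and $g$ first differ at order $m+k$, with $k\ge1$, then $Q_{\tilde g}-Q_g$ has exact order $\zeta^{-2m-k}$.*

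**Proposition 2.** *Suppose two cells satisfy $H\hat R_z=\tilde H\hat{\tilde R}_z$ almost everywhere, for every $z>0$. Here $H$ and $\tilde H$ are measurable functions of frequency that do not depend on $z$, and $H\ne0$ on a set of positive measure. Then $\tilde\ell=\ell$ and $\tilde g=\pm g$.*

*Proof.* Eliminating $\tilde H$ gives the cross-relation

$$\hat R_{z'}\hat{\tilde R}_z=\hat{\tilde R}_{z'}\hat R_z$$

on a set of positive measure, and hence everywhere by analyticity. Divide by $\max(N_{z'},\tilde N_{z'})$ and let $z'\to\infty$ along a subsequence. By Lemma 3, $P\hat{\tilde R}_z=\tilde P\hat R_z$ for all $z$, where the polynomials $P$ and $\tilde P$ are not both zero.

No kernel vanishes identically, since $R_z\sim zg_mt^m$, so both polynomials are nonzero. The Laplace transforms of $\tilde R_z$ and $R_z$ thus differ by a nonzero rational factor $U(\zeta)$ that does not depend on $z$.

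Let $\zeta\to+\infty$, apply Watson's lemma, and compare powers of $z$. This gives $\mathcal L\tilde R^{[p]}=U\,\mathcal LR^{[p]}$. Hence the ratio

$$\frac{\mathcal LR^{[2]}}{\mathcal LR^{[1]}}=Q_g\,(1+\mathcal E_g) \tag{12}$$

is the same for both cells. The correction $\mathcal E_g$ comes from the terms of (11) with at least two additional factors of $g$. By (10), it is $O(\zeta^{-(2m-1)})$, and changing $g$ at order $m+k$ changes it by $O(\zeta^{-(2m-1)-k})$.

The leading term of (12) gives $\tilde m=m$ and $\tilde g_m=\pm g_m$. Change the sign of $\tilde g$, if necessary, so that $\tilde g_m=g_m$. If the Taylor series first differed at order $m+k$, then by Lemma 4 the two ratios would differ at order $\zeta^{-2m-k}$. So the Taylor series agree, and the expansion of $U$ at infinity is $1$.

Since $U$ is rational, $U\equiv1$. The kernels are equal, and Proposition 1 applies. ∎

*Proof of Theorem 1.* (a) Fix $z'=1$ in (4) and apply Proposition 2 to the first cell of each pair. Do the same for the second cell. This gives $\tilde\ell_i=\ell_i$ and $\tilde g_i=\pm g_i$. Then $\tilde\Gamma$ is $\Gamma$ times the product of the two signs. Since $\gamma>0$ and $\Gamma\not\equiv0$, the signs agree and $\gamma=1$.

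(b) Equal laws give equal values of the left side of (2). If this happened along a sequence $c,\tilde c\to0$, then $\tilde\Gamma$ would be a positive multiple of $\Gamma$, since neither vanishes identically. This contradicts (a). If $c=\tilde c$, part (a) provides a choice of $z,z',\psi_1,\psi_2$ for which the two expectations are distinct analytic functions on $|c|<1$. They can agree only at isolated points. ∎

When the partner is a linear signal, such as an idealized field potential, $c$ need not be small.

**Corollary.** *Let $X_t=\int k(t-u)\,dW^c_u$, plus any independent noise of finite variance. Suppose $k\in L^2\setminus\{0\}$ and $c\in(0,1)$ are both unknown. The joint law of $X$ and the spike train of one cell determines $\ell$, and determines $g$ up to sign.*

*Proof.* Only the first chaos of $Y$ correlates with $X$, so exactly

$$E\,Y(z,\psi)X_t=\sqrt c\,\nu\int(\psi*R_z)(u)\,k(t-u)\,du .$$

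This determines $\sqrt c\,\nu\,\overline{\hat k}\,\hat R_z$, and Proposition 2 applies. ∎

### 3.5 One spike train is not enough

**Theorem 2.** *Every cell belongs to a one-parameter family of cells, no two equal up to sign, whose spike trains all have the same law.*

The construction, given in the Appendix, deforms one lobe while preserving the law of its crossing time.

## 4 Identification from counts over short timescales

Now let the two cells be identical, and let $n_1,n_2$ be their spike counts in a window of length $T$. The correlation gain of [1] is

$$S_T=\lim_{c\to0}\frac{\operatorname{Cov}(n_1,n_2)}{c\operatorname{Var}(n_1)} .$$

**Theorem 3.** *Let $Z\not\equiv0$ be real-analytic with $Z(0)=0$, and let $T_0>0$. Within this class, the firing rate and the values $S_T$ for $0<T<T_0$, at two distinct known noise amplitudes, determine $\omega$, and determine $Z$ up to sign.*

*Proof.* We first express the data through the series $R^{[1]}$. The stationary density $p$ satisfies $p-\frac12g(gp)'=\nu$. Since $g(0)=0$, the instantaneous firing rate is the density at $0$. Linearizing the Fokker–Planck equation gives the response of the rate to an input impulse:

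$$a(t)=-\big(e^{tL^*}(gp)'\big)(0)\quad(t\ge0),\qquad a(t)=0\quad(t<0).$$

By Section 2.1, $a$ and all its derivatives decay exponentially.

By the Cameron–Martin formula, the first chaos kernel of a count is $t\mapsto\int_0^Ta(u-t)\,du$. The argument of Lemma 1 then gives the time-domain form of the linear response formula in [1]:

$$S_T\operatorname{Var}(n_1)=2\int_0^T(T-u)K(u)\,du,\qquad K(u)=\int_0^\infty a(t)a(t+u)\,dt .$$

To all orders in $T$, $\operatorname{Var}(n_1)\sim\nu T-\nu^2T^2$. The data therefore determine all derivatives of $K$ at $0^+$. Integration by parts gives

$$K^{(2j+1)}(0^+)=-\tfrac12\sum_{i=0}^{2j}(-1)^ia^{(i)}(0)\,a^{(2j-i)}(0).$$

So the data determine the formal product $\mathcal La(\zeta)\,\mathcal La(-\zeta)$.

Put $\check L=-\partial_x+\frac12(g\partial_x)^2$. Then $L^*\partial_x=\partial_x\check L$, and $(\check Lu)(0)=-u'(0)$ for smooth $u$. Hence $a^{(k)}(0)=\big(\check L^{k+1}(gp)\big)(0)$.

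Reflection $x\mapsto-x$ turns $\check L$ into the generator of the cell with PRC $g(-x)$. It also turns the equation for $p/\nu$ into the part of (9) that is linear in $z$. It follows that $\mathcal La=\nu\zeta\,\mathcal LR^{[1]}$, where $R^{[1]}$ belongs to the reflected cell.

Write $g(-x)=\sigma G(x)$, so that $G$ does not depend on $\sigma$. By (11), the data determine $B_\sigma(\zeta)B_\sigma(-\zeta)$, where

$$B_\sigma=\mathcal LG\cdot\Big(1+\frac{\sigma^2}2\,\zeta\,Q_G+\mathcal E_{\sigma,G}\Big).$$

By (10), $\mathcal E_{\sigma,G}=O(\zeta^{-2(2m-1)})$, and changing $G$ at order $m+k$ changes it by $O(\zeta^{-2(2m-1)-k})$.

Suppose $\tilde G$ gives the same data at amplitudes $\sigma\neq\sigma'$. The leading terms show that $\tilde m=m$ and, after a change of sign, $\tilde G_m=G_m$. At both amplitudes, $\log(\tilde B/B)$ is then an odd series in $1/\zeta$.

Suppose the Taylor series first differ at order $m+k$. Each of the two logarithms has exact order $\zeta^{-k}$, so $k$ is odd. Their difference has the same leading term as

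$$\tfrac12(\sigma^2-\sigma'^2)\,\zeta\,(Q_{\tilde G}-Q_G).$$

By Lemma 4 its exact order is $\zeta^{-(2m-1+k)}$, so $k$ is even. This is a contradiction.

The Taylor series thus agree, and $\tilde G=G$ on $\mathbb R$ by analyticity. Finally, the mean time to reach $\ell$ increases strictly with $\ell$, so the firing rate determines $\ell$. ∎

## 5 Summary and discussion

For white-noise-driven phase oscillators with smooth PRCs that vanish at the spike and have zeros of finite order, we have proved the following.

1. At any one noise amplitude, the weighted cross-correlograms of a pair, to first order in $c$, determine $\omega_i$ and $\sigma_iZ_i$ up to a common sign.
2. The law of a single spike train never determines its cell.
3. For identical cells with an analytic PRC, the rate and the short-window correlation gain at two known noise amplitudes determine $\omega$ and $\pm Z$.

The third result ties together the timescales contrasted in [1]. Although short and long windows rank the two types of oscillator in opposite orders, these short-window data fix the gain at every window length and every noise amplitude.

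Identification uses the nonlinearity of the cell. The leading term $zg$ of the kernel would allow a filter to be traded between a cell and its partner. The cubic term $\mathcal Ng$ rules this out.

Three questions remain. We have not shown that the joint law of two spike trains identifies the pair at every fixed $c$, since Theorem 1(b) allows exceptional values. We do not know whether one noise amplitude is enough in Theorem 3. Finally, the proofs use rare short intervals and derivatives of high order, and they do not say how accurately a PRC can be estimated from a finite recording.

## 6 Appendix

### 6.1 Proof of Lemma 4

Direct substitution gives $\mathcal Ng=-\frac{g_m^3}{2(2m+1)}t^{3m}+\cdots$, which proves the first claim.

Let $\tilde g=g+\Delta\,t^{m+k}+\cdots$ with $\Delta\ne0$. Up to higher powers of $t$,

$$\mathcal N\tilde g-\mathcal Ng=g_m^2\Delta\Big(\frac{m+k}{2m+1}+\frac{2m}{2m+k+1}-\frac32\Big)t^{3m+k}=-\frac{g_m^2\Delta\,\Lambda}{2(2m+1)}\,t^{3m+k},$$

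where $\Lambda=3-\frac{2k(k+1)}{2m+k+1}$. Hence

$$\frac{Q_{\tilde g}}{Q_g}=1+\frac{\Delta}{g_m}\,\frac{(3m+k)!}{(3m)!}\,(\Lambda-\Xi)\,\zeta^{-k}+\cdots,\qquad \Xi=\prod_{i=1}^k\frac{m+i}{3m+i}.$$

We must show that $\Lambda\ne\Xi$. Since $0<\Xi<1$, we may assume $0<\Lambda<1$, that is,

$$2k^2-k-3<6m<3k^2-3 .$$

For $k\le4$ this leaves $(m,k)=(1,2),(3,3),(5,4),(6,4),(7,4)$. In each case $\Lambda\ge\frac13>\frac3{10}\ge\Xi$.

For $k\ge5$ it gives $m\ge k$ and $2m+k+1<k(k+1)$. Since $(2m+k+1)\Lambda$ is a positive integer,

$$\Xi\le2^{-k}<\frac1{k(k+1)}<\frac1{2m+k+1}\le\Lambda .\qquad∎$$

### 6.2 Proof of Theorem 2

Fix a lobe. Primes now denote derivatives in $s$. Put $V=\int_0^sb$ and $J=\int_s^\infty e^{-2V}$. By l'Hôpital's rule, both $Je^{2V}$ and $e^{-2V}\int_{-\infty}^se^{2V}$ are asymptotic to $1/(2b)$ at each end. They are therefore integrable.

**An eigenfunction.** The operator

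$$u\mapsto2\int_s^\infty e^{-2V(y)}\int_{-\infty}^yu\,e^{2V}\,dy'\,dy$$

is positive and compact on $C[-\infty,\infty]$. The image of a nonnegative bump dominates a positive multiple of that bump, so the spectral radius is positive. The Krein–Rutman theorem gives a nonnegative eigenfunction $\varphi$, with eigenvalue $1/\lambda>0$. It is bounded and decreasing, and $L\varphi=-\lambda\varphi$.

Let $I=\int_{-\infty}^s\varphi e^{2V}$. By Fubini's theorem,

$$\varphi=2\lambda\Big(IJ+\int_s^\infty\varphi\,Je^{2V}\Big).$$

As $\varphi$ decreases, this gives $\varphi\le4\lambda IJ$ for large $s$. Then $I'\le4\lambda IJe^{2V}$, and $I$ is bounded by Gronwall's inequality. Thus $\varphi=O(e^{-2V})$ at $+\infty$, while $I=O(e^{2V})$ at $-\infty$.

**The deformation.** For small $\kappa\ge0$, set

$$\Theta=1+\kappa\int_{-\infty}^s\varphi^2e^{2V},\qquad \mathcal Tu=u-\frac{\kappa\varphi}{\Theta}\int_{-\infty}^s\varphi\,u\,e^{2V},$$

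$$\Phi=\mathcal T1=1-\frac{\kappa\varphi I}{\Theta},\qquad b_\kappa=b+\frac{\Phi'}{\Phi}.$$

The functions $\varphi I$, $\varphi^2e^{2V}$ and $I^2e^{-2V}$ are all $O(e^{-2|V|})$. Since $\varphi'=-2\lambda Ie^{-2V}$, the derivative of each is a linear combination of the three, with coefficients that are constants or multiples of $b$. Every derivative of $\Phi-1$ is therefore bounded by a constant times a power of $b$ times $e^{-2|V|}$.

In the phase coordinate, $V=\int dx/g^2$, so $e^{-2|V|}$ vanishes to all orders at both ends of the lobe. For small $\kappa$, the ratio $b/b_\kappa$ is thus a positive smooth function of $x$, equal to $1$ to all orders at both ends. Setting

$$d\tilde x=\frac{b}{b_\kappa}\,dx,\qquad \tilde g=\frac{b}{b_\kappa}\,g$$

on this lobe, and leaving the other lobes unchanged, defines a cell in which $b$ is replaced by $b_\kappa$.

**The crossing time is unchanged.** For $z\ge0$, with $\phi_0=1$, the function $y=e^V\phi_z$ solves

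$$y''=(b^2+b'+2z)\,y .$$

The function $e^V\varphi$ solves the same equation with $z=-\lambda$, and their Wronskian vanishes at $-\infty$. The double commutation identity [14, 15], which can be checked by differentiating twice, states that $e^V\mathcal T\phi_z$ then solves

$$y''=\big(b^2+b'-2(\log\Theta)''+2z\big)\,y .$$

Dividing by the solution for $z=0$ shows that $u=\mathcal T\phi_z/\Phi$ satisfies $\frac12u''+b_\kappa u'=zu$.

This function is bounded and has the same limits as $\phi_z$ at $\pm\infty$. By optional stopping, the Laplace transform of the new crossing time is $u(-\infty)/u(+\infty)$, which does not depend on $\kappa$. The interval law, and with it the law of the spike train, is unchanged.

**The cells are distinct.** As $s\to+\infty$, we have $b_\kappa-b\to0$ and $b'\to\infty$. So $b_\kappa$ can be a translate of $b_{\kappa'}$ only if the two are equal. In that case the corresponding functions $\Phi$ are equal, and hence so are the functions $\kappa/\Theta$. Letting $s\to-\infty$ gives $\kappa=\kappa'$. ∎
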